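# THE LEAST ATTAINABLE BIAS IN STOCHASTIC OPTIMIZATION OF A SMOOTH REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

We study sequential procedures that estimate the nondegenerate minimizer of a $p$-smooth regression function, in fixed dimension, from $n$ function values with Gaussian errors. When the worst-case bias is forced below the optimal rate $n^{-(p-1)/(2p)}$, the mean squared error must grow. The growth is at least polynomial down to the bias $n^{-(p-1)^2/(2p)}$, where an exponential factor sets in. For $p>2$ we construct procedures that match both regimes up to constants, down to a power of $n$ below this point. In particular, for $p>2$ the least worst-case bias compatible with a bounded mean squared error has the exact order $n^{-(p-1)^2/(2p)}(\log n)^{-(p^2-1)/(2p)}$. Moreover, $m$ independent runs of length $n$ can then be combined without loss of rate if and only if $m=O(n^{p-2})$. The lower bounds also hold for $p=2$.

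*AMS subject classifications.* 62L20, 62G05.
*Key words and phrases.* Stochastic approximation, bias–variance trade-off, independent runs, polynomial approximation, optimal rates of convergence.

## 1. Introduction

Suppose that an unknown function $f:\mathbb R^d\to\mathbb R$ can be observed with random error at $n$ sequentially chosen points, and that its minimizer $\vartheta$ is to be estimated. The problem goes back to Kiefer and Wolfowitz [14]. Fabian [12] showed how to profit from higher smoothness. By Chen [7] and Polyak and Tsybakov [19], the minimax rate for smoothness of order $p$ is

$$\varepsilon_n=n^{-(p-1)/(2p)}.$$

Dippon [10] attained this rate with a large family of randomized gradient estimates, assuming $p$-smoothness only at $\vartheta$. He also showed that the design can be chosen so that, for each fixed $f$, the normalized error has an *unbiased* limit distribution. This suggests a further acceleration. If the bias is negligible, the mean of $m$ independent runs is more accurate than a single run by the factor $m^{-1/2}$. We ask how far this can be taken: how small can the bias be made, uniformly in $f$, and at what price?

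A difference quotient of span $h$ has bias of order $h^{p-1}$ and variance of order $1/(nh^2)$. One might therefore expect that any bias $b$ can be bought with a variance of order $n^{-1}b^{-2/(p-1)}$. We show that this fails below

$$\beta_n=\varepsilon_n^{\,p-1}=n^{-(p-1)^2/(2p)}.$$

Let the errors be Gaussian, $d$ fixed and $p>2$, and consider the function classes of Section 3. Then the least mean squared error of a procedure with worst-case bias at most $b$ lies between two expressions of the form

$$\frac{C}{n\,b^{2/(p-1)}}\exp\Big\{C\,(\beta_n/b)^{2p/(p^2-1)}\Big\}. \tag{1}$$

Here $b$ ranges from a small multiple of $\varepsilon_n$ down to a fixed power of $n$ below $\beta_n$ (Theorems 1 and 2). The lower bound covers all sequential procedures and uses only strongly convex, infinitely differentiable functions. The upper bound, like the results of [10], needs higher smoothness only at $\vartheta$.

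In Section 4 we deduce that averaging gives the accuracy of one run of length $mn$ as long as $m\le n^{p-2}$. Beyond this point it gains only a power of a logarithm (Theorem 4, which allows $\log m$ to be as large as a small power of $n$). The threshold stays the same if the complete records of all runs are pooled in an arbitrary way. The rate beyond it then depends on $d$ (Theorem 5).

Recent work on this model concerns the unconstrained minimax risk, in particular its dependence on the dimension [1, 17, 25, 26]. The paper [17] also bounds the number of rounds needed when all data are shared after each round. Our runs are fully sequential but share nothing until the end.

The closest results on bias are those of Low [18], who found the trade-off between bias and variance for linear functionals in white noise. Derumigny and Schmidt-Hieber [8] extended this line of work. The first factor in (1), as a lower bound, is of their type. Doss and Sethuraman [11] and Liu and Brown [16] showed, for other problems without unbiased estimators, that a vanishing bias forces the variance to infinity. Averages of independent estimators under passive sampling are studied in [4, 21, 27]. Multilevel randomization gives nearly unbiased estimators of minimizers [3, 5], but it needs occasional very long runs; see Section 5.3. To our knowledge, the break at $\beta_n$, the exponent in (1), the attainability of both regimes and the rates of Section 4 are new.

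Several of our tools are borrowed. Unbiased estimation of an approximating polynomial is the method of Lepski, Nemirovski and Spokoiny [15]; see also [6, 13]. The truncation of products of multiscale expansions follows an idea of Robins, Li, Tchetgen and van der Vaart [20]. Signed sampling weights are used in a similar spirit in [22].

Section 5 contains examples, and all proofs of the main results are in Section 6.

## 2. Notation

Fix $d\ge1$, $p\ge2$, $0<\lambda\le1/2$ and $L\ge2$, and put $\ell=\lceil p\rceil-1$. The symbols $c,C,n_0$ denote positive constants that depend only on $d,p,\lambda,L$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_q=(E\|X\|^q)^{1/q}$. Multiindices are denoted by $\alpha$, and $Hf$ is the Hessian of $f$. Besides $\varepsilon_n$ and $\beta_n$ we use

$$k(n,b)=(\beta_n/b)^{2p/(p^2-1)}.$$

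A *procedure with $n$ observations* chooses points $x_1,\dots,x_n\in\mathbb R^d$ and observes $Z_i=f(x_i)+W_i$, where the $W_i$ are independent $N(0,1)$ variables. Each $x_i$ is a measurable function of the earlier observations and of a random seed that is independent of the errors. The output $T\in\mathbb R^d$ is a measurable function of all observations and the seed. Procedures may depend on $n$ and on $d,p,\lambda,L$.

## 3. Bias and mean squared error

Let $\mathcal F$ be the class of differentiable functions $f$ for which there is a point $\vartheta=\vartheta(f)$, $\|\vartheta\|\le1$, with the following properties.

(A) The gradient of $f$ is Lipschitz continuous with constant $L$, and $\langle\nabla f(x),x-\vartheta\rangle\ge\lambda\|x-\vartheta\|^2$ for all $x$.

(B) There is a polynomial $P$ of degree at most $\ell$, with $P(\vartheta)=f(\vartheta)$ and $|D^\alpha P(\vartheta)|\le L$ for $\alpha\ne0$, such that

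$$\|\nabla f(x)-\nabla P(x)\|\le L\|x-\vartheta\|^{p-1}\qquad\text{for all }x.$$

Condition (B) is a uniform version of $p$-smoothness at $\vartheta$. Let $\mathcal F_0$ consist of those $f\in\mathcal F$ that also satisfy the next condition.

(C) The function $f$ is infinitely differentiable, and the eigenvalues of $Hf$ lie in $[1/2,3/2]$ everywhere. The derivatives of order $\ell$ are Hölder continuous on $\mathbb R^d$ with exponent $p-\ell$ and constant $L$.

The function $f_0(x)=\|x\|^2/2$ belongs to $\mathcal F_0$.

**THEOREM 1.** *Let $p\ge2$. There is a $c>0$ with the following property. Suppose that $0<b\le c\,\varepsilon_n$ and $k(n,b)\le n$. If a procedure with $n$ observations satisfies $\|E_fT-\vartheta(f)\|\le b$ for all $f\in\mathcal F_0$, then*

$$E_{f_0}\|T-\vartheta(f_0)\|^2\ \ge\ \frac{c}{n\,b^{2/(p-1)}}\;e^{c\,k(n,b)}.$$

**THEOREM 2.** *Let $p>2$ and $n\ge n_0$. Suppose that $0<b\le\varepsilon_n$ and $k(n,b)\le n^{(p-2)/(4p)}$. Then there is a procedure with $n$ observations such that, for all $f\in\mathcal F$,*

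$$\|E_fT-\vartheta(f)\|\le b,\qquad E_f\|T-\vartheta(f)\|^2\le\frac{C}{n\,b^{2/(p-1)}}\;e^{C\,k(n,b)}.$$

Let $b_n(s)$ be the infimum of the worst-case bias on $\mathcal F$, taken over all procedures with $n$ observations whose mean squared error on $\mathcal F$ is at most $n^s$.

**COROLLARY 3.** *Let $p>2$ and fix $s>-(p-1)/p$. For large $n$, with constants that also depend on $s$,*

$$b_n(s)\asymp\begin{cases}n^{-(p-1)(1+s)/2},& s\le-1/p,\\[2pt] n^{-(p-1)^2/(2p)}\,(\log n)^{-(p^2-1)/(2p)},& s>-1/p.\end{cases}$$

Thus, once $s>-1/p$, no further power of $n$ in the mean squared error improves the order of the bias.

## 4. Independent runs

Consider $m$ possibly different procedures with $n$ observations each. They are applied to the same $f$, with independent errors and seeds, and they do not communicate. Define

$$R_{\rm av}(m,n)=\inf\ \sup_{f\in\mathcal F}\Big\|\frac1m\sum_{j=1}^mT_j-\vartheta(f)\Big\|_2,\qquad R_{\rm pool}(m,n)=\inf\ \sup_{f\in\mathcal F}\|T-\vartheta(f)\|_2 .$$

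Both infima run over the $m$ procedures, whose outputs are $T_1,\dots,T_m$. The second also runs over all measurable functions $T$ of their complete records. Put

$$u=m/n^{p-2}.$$

**THEOREM 4.** *Let $p>2$, $n\ge n_0$ and $\log m\le n^{(p-2)/(4p)}$. Then*

$$R_{\rm av}(m,n)\asymp\begin{cases}(mn)^{-(p-1)/(2p)},&u\le1,\\[2pt] \beta_n\,(1+\log u)^{-(p^2-1)/(2p)},&u\ge1.\end{cases}$$

*The lower bound holds for $p\ge2$, with $\mathcal F_0$ in place of $\mathcal F$, whenever $n\ge n_0$ and $\log m\le cn$.*

**THEOREM 5.** *Let $p>2$ and $n\ge n_0$. For all $m\ge1$,*

$$R_{\rm pool}(m,n)\asymp\begin{cases}(mn)^{-(p-1)/(2p)},&u\le1,\\[2pt] \beta_n\,u^{-(p-1)/(2p+d)},&u\ge1.\end{cases}$$

*The lower bound holds for $p\ge2$, with $\mathcal F_0$ in place of $\mathcal F$.*

**REMARK 6.** (a) The break at $\beta_n$ occurs when the span $h=b^{1/(p-1)}$ falls below the accuracy $\varepsilon_n$ with which a single run can locate $\vartheta$. The procedure must then account for features of $f$ in a neighborhood that it cannot find.

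(b) By Theorem 5, for $p>2$ a total of $N$ observations can be split into at most $O(N^{(p-2)/(p-1)})$ independent runs of equal length without loss of rate. For fixed $n$ and $m\to\infty$ one recovers the exponent $(p-1)/(2p+d)$ of passive designs [2, 23].

(c) All results hold for every class between $\mathcal F_0$ and $\mathcal F$. They are worst-case statements in fixed dimension. The constants in the exponents of Theorems 1 and 2 are not matched, and we prove no matching upper bounds for $p=2$. The procedure of Theorem 2 serves to show sharpness and has large constants.

## 5. Examples

**5.1. Randomized kernel gradient estimates.** Theorem 1 applies to the recursions of [10], for any design, step lengths and averaging weights. Every $f\in\mathcal F_0$ has the smoothness required there for a centered limit law. Nevertheless, any procedure with mean squared error $O(\varepsilon_n^2)$ at the single function $f_0$ has worst-case bias on $\mathcal F_0$ of order at least $\varepsilon_n$. So the centering cannot be made uniform at the level of means. Shorter spans, higher order kernels, the jackknife and any other correction are all subject to the lower bound of Corollary 3.

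**5.2. The cases $p=3$ and $p=2$.** For $p=3$, expression (1) reads $C(nb)^{-1}\exp(Cn^{-1/2}b^{-3/4})$. The least bias at bounded mean squared error has order $n^{-2/3}(\log n)^{-4/3}$. Up to order $n$ runs of length $n$ can be averaged without loss of rate.

For $p=2$ the threshold $n^{p-2}$ equals one. If $\log m\le cn$, every average of $m$ runs has worst-case error at least $cn^{-1/4}(1+\log m)^{-3/4}$. Arbitrary pooling leaves an error of at least $cn^{-1/4}m^{-1/(4+d)}$, while one long run attains the order $(mn)^{-1/4}$.

**5.3. Runs of random length.** The exponential factor disappears if only the *expected* number of observations is restricted. This follows by the multilevel device of [3, 5].

Let $X^{[j]}$ be the estimator of Lemma 8 below, with $2^jn$ in place of $n$ and $q=2$. Let $I_j$ be independent Bernoulli variables with means $\pi_j=2^{-j-(N-j)/(2p)}$, and put

$$T=X^{[0]}+\sum_{j=1}^N\pi_j^{-1}I_j\,(X^{[j]}-X^{[j-1]}).$$

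Each summand uses its own runs and is computed only if $I_j=1$. The expected number of observations is at most $Cn$. With $h=(2^Nn)^{-1/(2p)}$, the bias is at most $Ch^{p-1}$ and the variance is at most $C\varepsilon_n^22^{N/p}=C/(nh^2)$, for every $N$.

## 6. Proofs

We write $\varepsilon=\varepsilon_n$ and $r_0=n^{-1/(2p)}$, so that $\varepsilon=r_0^{p-1}$ and $\varepsilon r_0=n^{-1/2}$.

The lower bounds use perturbations of $f_0$. Let $\psi$ be a smooth function that is bounded together with each of its derivatives, and let $0<r\le1$. Then $r^p\psi((x-y)/r)$ has derivatives up to order $\max(\ell,2)$ bounded uniformly in $r$ and $y$. The same is true of the Hölder constants in (C). We use only finitely many shapes $\psi$. By Taylor's formula there is therefore a constant $a\in(0,1/2]$ with the following property:

$(*)$ The sum of $f_0$ and at most $d+1$ such terms, with coefficients in $[-a,a]$, belongs to $\mathcal F_0$.

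Fix a smooth, compactly supported $\phi:\mathbb R\to\mathbb R$ with $\phi(v)=v$ for $|v|\le2$. Expectation under $f_0$ is denoted by $E_0$.

**LEMMA 7.** *Let $\delta_z=\sum_jz_j\phi_j$ be a finite combination of bounded real functions, with complex coefficients $z_j$. For a procedure with $n$ observations put $W_i=Z_i-f_0(x_i)$ and*

$$\Lambda_z=\exp\sum_{i=1}^n\big\{\delta_z(x_i)W_i-\tfrac12\delta_z(x_i)^2\big\}.$$

*For real $z$ this is the likelihood ratio of $f_0+\delta_z$ to $f_0$. For all $z$,*

$$E_0|\Lambda_z|^2\le\exp\big(n\sup|\delta_z|^2\big).$$

*If $S$ is a real statistic with $E_0S^2<\infty$, then $z\mapsto E_0(S\Lambda_z)$ is entire.*

**PROOF.** The rules for choosing the $x_i$ do not involve $f$, which gives the first assertion. With $a_i=\operatorname{re}\delta_z(x_i)$ we have

$$|\Lambda_z|^2=\exp\sum_i(2a_iW_i-2a_i^2)\cdot\exp\sum_i|\delta_z(x_i)|^2 .$$

The first factor has mean one by successive conditioning, which gives the second assertion. Hence $E_0|S\Lambda_z|$ is locally bounded, and the last assertion follows from Cauchy's formula and Fubini's theorem. □

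**PROOF OF THEOREM 1.** We may assume that $V=E_0\|T\|^2$ is finite. Define $h$ by $ah^{p-1}=4b$. If $c\le a/4$, then $h\le r_0$. The assumption $k(n,b)\le n$ means $b\ge n^{-(p-1)}$, so $h\ge1/n$. Put

$$k=(\varepsilon/h)^{2p/(p+1)}\asymp k(n,b),\qquad J=\lfloor c_1k\rfloor,\qquad \tau=\pi Jh,$$

where $c_1\le a/\pi$ is chosen below. Define $R$ by $aR^{p-1}=\tau$. Since $kh=(nh)^{-(p-1)/(p+1)}\le1$, we have $R\le1$. If $J\ge1$, then also $h\le\tau\le R$.

Consider

$$f_{\theta,t}(x)=f_0(x)-\theta R\,\phi(x^{(1)}/R)+t\,h^p\sin(x^{(1)}/h).$$

If $J=0$, we take $\theta=0$ and omit the middle term. By $(*)$, $f_{\theta,t}\in\mathcal F_0$ for real $|\theta|\le\tau$ and $|t|\le a$.

*Step 1. Oscillation of the mean.* The equation $v=\theta-th^{p-1}\cos(v/h)$ has a solution with $|v-\theta|\le h/2$. If $J\ge1$, it satisfies $|v|\le2R$. Thus $(v,0,\dots,0)$ is a stationary point of $f_{\theta,t}$, and hence its minimizer. Write $v=v(\theta,t)$.

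For $\theta=j\pi h$ with an integer $|j|\le J$, we have $(-1)^j\cos(v/h)\ge1/2$. Therefore

$$(-1)^j\{v(j\pi h,-a)-v(j\pi h,a)\}\ge ah^{p-1}=4b.$$

The function

$$\Gamma(\theta,t)=E_0\big\{T^{(1)}(\Lambda_{\theta,-t}-\Lambda_{\theta,t})\big\}$$

is entire by Lemma 7. The bias assumption gives $(-1)^j\Gamma(j\pi h,a)\ge2b$. So $\Gamma(0,a)\ge2b$, and $\Gamma(\cdot,a)$ has at least $2J$ zeros in $(-\tau,\tau)$. Jensen's formula yields

$$\max_{|\theta|=e\tau}|\Gamma(\theta,a)|\ge2b\,e^{2J}. \tag{2}$$

This is also true for $J=0$.

*Step 2. Growth of the mean.* Put $t_0=n^{-1/2}h^{-p}\ge1$. For complex $|\theta|=e\tau$ and $|t|=t_0$, Lemma 7 gives

$$|\Gamma(\theta,t)|\le2\sqrt V\exp(Cn\tau^2R^2+1).$$

Since $\Gamma(\theta,0)=0$, Schwarz's lemma gives the additional factor $a/t_0=4bh\sqrt n$ at $t=a$. Furthermore, $nh^{2p/(p-1)}=k^{-(p+1)/(p-1)}$, so that

$$Cn\tau^2R^2=C'n(Jh)^{2p/(p-1)}=C'J\,(J/k)^{(p+1)/(p-1)}\le J$$

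if $c_1$ is small enough. Comparison with (2) shows that $2be^{2J}\le8bh\sqrt{nV}\,e^{J+1}$. Hence $V\ge c\,e^{2c_1k}/(nh^2)$, which is the assertion. □

For the upper bounds fix $f\in\mathcal F$. Conditions (A) and (B) imply $\nabla f(\vartheta)=\nabla P(\vartheta)=0$ and

$$\tfrac\lambda2\|x-\vartheta\|^2\le f(x)-f(\vartheta)\le\tfrac L2\|x-\vartheta\|^2,\qquad |f(x)-P(x)|\le L\|x-\vartheta\|^p. \tag{3}$$

If $p>2$, they also imply that the eigenvalues of $A=HP(\vartheta)$ lie in $[\lambda,L]$.

Let $P_{y,r}$ be the unique polynomial of degree at most $\ell$ that agrees with $f$ at the nodes $y+r\alpha$, $|\alpha|\le\ell$. Interpolation reproduces $P$. By (3) and scaling,

$$|D^\alpha(P_{y,r}-P)(y)|\le Cr^{-|\alpha|}(r+\|y-\vartheta\|)^p. \tag{4}$$

If we interpolate the means of $\nu$ new observations per node, we obtain an unbiased estimate of $D^\alpha P_{y,r}(y)$. Given the past, its error is normal with standard deviation at most

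$$C\nu^{-1/2}r^{-|\alpha|}. \tag{5}$$

We call $\nu$ the number of replications. The next lemma is the classical upper bound, with the dependence on the order of the moment made explicit.

**LEMMA 8.** *For $2\le q\le n$ there is a procedure with at most $Cn$ observations whose output satisfies $\|X\|\le1$ and*

$$\|X-\vartheta\|_q\le C(q/n)^{(p-1)/(2p)}$$

*for all $f\in\mathcal F$. The constants do not depend on $q$.*

**PROOF.** Put $r=(q/n)^{1/(2p)}$. We claim that

$$\|\nabla P_{x,r}(x)-\nabla f(x)\|\le\tfrac\lambda4\|x-\vartheta\|+Cr^{p-1}. \tag{6}$$

Comparing $f$ with its tangent plane at $x$ bounds the left side by $C_1r$. This proves (6) if $\|x-\vartheta\|\ge4C_1r/\lambda$. Otherwise (6) follows from (4) and (B).

Let $\gamma=\lambda/L^2$ and $\varrho=1-\gamma\lambda/4$. By (A),

$$\|x-\gamma\nabla f(x)-\vartheta\|\le(1-\gamma\lambda/2)\|x-\vartheta\|.$$

Let $J$ be the least integer with $\varrho^J\le n^{-1/2}$. Starting from $X_0=0$, take $J$ gradient steps with gain $\gamma$, each followed by projection onto the unit ball. In step $j$ use the estimate of $\nabla P_{X_{j-1},r}(X_{j-1})$ with $\lceil n/(J+1-j)^2\rceil$ replications. This needs at most $Cn$ observations in total.

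By (5), the random error of this estimate has $L^q$ norm at most $C(J+1-j)\sqrt{q/n}/r$. Together with (6) we obtain

$$\|X_j-\vartheta\|_q\le\varrho\,\|X_{j-1}-\vartheta\|_q+C(J+1-j)\,r^{p-1}.$$

Summation proves the assertion for $X=X_J$. □

The following lemma removes the bias when a good starting point is available. For $y\in\mathbb R^d$ and a $d\times d$ matrix $B$ put

$$D(y,B)=1+\frac{\|y-\vartheta\|}{\min(h,\varepsilon)}+D_B,\qquad D_B=\frac{\|I_d-BA\|}{r_0^{p-2}}.$$

**LEMMA 9.** *Let $p>2$, and let $h=2^{-N}r_0\ge1/n$ with an integer $N\ge0$. Put $\kappa=\varepsilon/h$ and $\bar\kappa=\max(1,\kappa)$. Given $y$ and $B$ with $\|B\|\le1/\lambda$, there is a procedure with at most $Cn$ observations whose output $S$ satisfies, for all $f\in\mathcal F$,*

$$\|ES-\vartheta\|\le Ch^{p-1}D(y,B)^M,\qquad \|S-\vartheta\|_2\le\frac{C\,\bar\kappa^M D(y,B)^M}{\sqrt n\,h}.$$

*The integer $M\ge1$ depends only on $d$ and $p$.*

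**PROOF.** Write $D=D(y,B)$. The exponent $M$ will be increased finitely many times.

*Step 1. Reduction to a polynomial.* The polynomial map

$$\Psi(v)=v-h^{-1}B\nabla P(y+hv)$$

has the fixed point $v^*=(\vartheta-y)/h$, and $\|v^*\|\le D$. Put $\delta=r_0^{\min(1,p-2)}$. Expanding $\nabla P$ at $\vartheta$ gives

$$\|\Psi(v)-v^*\|\le C\delta D\,\|v-v^*\|\,(1+\|v-v^*\|)^{\ell+1}.$$

Choose $J\ge1$, depending only on $p$, such that $\delta^J\le n^{-(p-2)}\le h^{p-2}$. By induction, the $J$th iterate of $\Psi$ satisfies

$$\|\Psi^J(0)-v^*\|\le CD^Mh^{p-2}. \tag{7}$$

We say that a scalar coefficient $\xi$ of $\Psi$ has *order* $j$ if it multiplies a monomial of degree $j$ in $v$. Each coordinate of $\Psi^J(0)-\Psi(0)$ is a polynomial in these coefficients, and this polynomial depends only on $d$ and $p$. It vanishes if all coefficients of positive order vanish, and also if all coefficients of order zero vanish. Hence it is a fixed linear combination of products

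$$\xi_1\xi_2\cdots\xi_s,\qquad \xi_1\text{ of positive order},\quad \xi_2\text{ of order zero}. \tag{8}$$

*Step 2. Decomposition of the coefficients.* The coefficients of order zero are the coordinates of $-B\nabla P(y)/h$. Those of order one are the entries of $I_d-B\,HP(y)$. Those of order $j\ge2$ contain the factor $h^{j-1}$. Since $r_0^{p-2}=\kappa2^{-N}\le1$ and $h\le2^{-N}$, Condition (B) yields

$$|\xi|\le\begin{cases}CD^p\min(1,\kappa),&\text{order zero},\\ CD^p\min(1,\bar\kappa2^{-N}),&\text{positive order}.\end{cases} \tag{9}$$

For $0\le l\le N$ put $r_l=2^{-l}r_0$. Let $\xi[l]$ be the coefficient obtained when $P$ is replaced by $P_{y,r_l}$. If $\xi$ has order $j$, then (4) gives

$$|\xi[l]-\xi|\le CD^ph^{j-1}r_l^{p-1-j}=CD^p\kappa\,2^{-(p-1)l}\,2^{-j(N-l)}. \tag{10}$$

Set $\xi^{\langle0\rangle}=\xi[0]$ and $\xi^{\langle l\rangle}=\xi[l]-\xi[l-1]$ for $l\ge1$. Estimate $\xi^{\langle l\rangle}$ without bias by $\hat\xi^{\langle l\rangle}$, using $\lceil n/\omega_l^2\rceil$ replications, where $\omega_l=1+\min(l,N-l)$. All levels together need at most $Cn$ observations. By (5), the standard deviation of $\hat\xi^{\langle l\rangle}$ is at most $C\omega_l\kappa2^l2^{-j(N-l)}$.

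Put $w_l=\kappa$ for order zero and $w_l=\bar\kappa2^{l-N}$ for positive order. Then (9) and (10) imply

$$|\xi^{\langle l\rangle}|\le CD^pw_l2^{-(p-1)l},\qquad \|\hat\xi^{\langle l\rangle}\|_2\le CD^p\omega_lw_l2^l. \tag{11}$$

*Step 3. Estimation of a product.* Note that $\kappa2^{-(p-1)N}=h^{p-2}$. By (9) and (10), the product (8) differs from $\prod_i\xi_i[N]$ by at most $CD^Mh^{p-2}$. Put $N_1=\lceil s\log_2\bar\kappa\rceil$. We estimate the latter product by

$$\sum\ \prod_{i=1}^s\hat\xi_i^{\langle l_i\rangle},$$

where the sum runs over all $(l_1,\dots,l_s)\in\{0,\dots,N\}^s$ with $l_1+\dots+l_s\le N+N_1$. Separate observations are used for each factor $i$.

Write $l_1=N-j$ and $t=l_2+\dots+l_s$. The terms retained are those with $t\le j+N_1$. By (8), the product of the $s$ weights in (11) is at most $\kappa\bar\kappa^{s-1}2^{-j}$. The omitted terms therefore contribute at most

$$CD^M\kappa\bar\kappa^{s-1}\sum_{j\ge0}2^{-j}2^{-(p-1)(N-j)}\sum_{t>j+N_1}(t+1)^s2^{-(p-1)t}\le CD^Mh^{p-2}\,\bar\kappa^{s-1}(N_1+1)^s2^{-(p-1)N_1}$$

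to the bias. Since $p>2$ and $2^{N_1}\ge\bar\kappa^s$, this is at most $CD^Mh^{p-2}$. By independence and Minkowski's inequality, the $L^2$ norm of the estimate is at most

$$CD^M\kappa\bar\kappa^{s-1}\sum_{j\ge0}2^{-j}(j+1)2^{N-j}\sum_{t\le j+N_1}(t+1)^{2s}2^t\le CD^M\bar\kappa^M\kappa2^N.$$

Finally, estimate each coordinate $\xi$ of $\Psi(0)$ by the unbiased estimate of $\xi[N]$ with $n$ replications. The same two bounds hold for it. Summing up and using (7), we obtain an estimate $\hat v$ with

$$\|E\hat v-v^*\|\le CD^Mh^{p-2},\qquad\|\hat v\|_2\le CD^M\bar\kappa^M\kappa2^N.$$

Put $S=y+h\hat v$. The lemma follows because $h\kappa2^N=\varepsilon2^N=1/(\sqrt nh)$ and $\|y-\vartheta\|\le D\varepsilon$. □

**PROOF OF THEOREM 2.** Let $h=2^{-N}r_0$ with an integer $N\ge0$, and suppose that

$$k:=(\varepsilon/h)^{2p/(p+1)}\le n^{(p-2)/(3p)}. \tag{12}$$

This implies $h\ge1/n$. Using at most $Cn$ observations, we construct $T$ such that

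$$\|ET-\vartheta\|\le Ch^{p-1},\qquad E\|T-\vartheta\|^2\le Ce^{Ck}/(nh^2). \tag{13}$$

The theorem then follows on replacing $n$ by $\lfloor n/C\rfloor$ and choosing $N$ so that $h^{p-1}$ is comparable to a sufficiently small multiple of $b$.

*Step 1. The matrix $B$ and the case $h\ge\varepsilon$.* Take $X'$ from Lemma 8 with $q=2Mp$. Estimate $HP_{X',r_0}(X')$ with $n$ replications. By (4), (5) and (B), the result differs from $A$ by at most $Cr_0^{p-2}$ in $L^{2M}$. Project it, in the Frobenius norm, onto the symmetric matrices with eigenvalues in $[\lambda,L]$, and let $B$ be the inverse of the projection. Then

$$\|B\|\le1/\lambda,\qquad\|D_B\|_{2M}\le C. \tag{14}$$

All further observations are new.

If $h\ge\varepsilon$, take $X$ from Lemma 8 with $q=2M$. Then $\|D(X,B)\|_{2M}\le C$, and the output of Lemma 9 at $(X,B)$ satisfies (13).

From now on let $h<\varepsilon$, so that $k>1$. A starting point with error of order $h$ is no longer available in general. We imitate one by a random point that carries a signed weight.

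*Step 2. Polynomial weights.* Put $\mu=M+1$. For an integer $j\ge1$ consider the generalized Jackson kernel ([9], Chapter 7)

$$K_j(t)=c_j\Big(\frac{\sin(jt/2)}{\sin(t/2)}\Big)^{2\mu}=1+\sum_{i=1}^{\mu j}a_{ji}\cos it,$$

normalized to have mean one on $[-\pi,\pi]$. Here $|a_{ji}|\le2$ and $c_j\asymp j^{1-2\mu}$. Hence $0\le K_j(t)\le Cj(1+j|t|)^{-2\mu}$ for $|t|\le\pi$.

With the Chebyshev polynomials $\mathsf T_i$, define

$$Q_{j,t}(\theta)=1+\sum_{i=1}^{\mu j}a_{ji}\cos(it)\,\mathsf T_i(\theta).$$

Then $Q_{j,t}(\cos\varphi)=\{K_j(t-\varphi)+K_j(t+\varphi)\}/2$. If $t$ is uniformly distributed on $[-\pi,\pi]$, it follows that

$$EQ_{j,t}(\theta)=1\qquad(\theta\in\mathbb R), \tag{15}$$

$$Q_{j,t}(\theta)\ge0,\qquad E\big\{Q_{j,t}(\theta)\,|\cos t-\theta|^M\big\}\le Cj^{-M}\qquad(|\theta|\le1). \tag{16}$$

The absolute values of the coefficients of $\mathsf T_i$ sum to at most $3^i$. For $Q_{j,t}$ this sum is therefore at most $3^{\mu j+1}$.

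*Step 3. Construction.* Put $R=(k/n)^{1/(2p)}$ and $\tau=R^{p-1}$, and observe that $\tau=kh$. Let

$$N'=\Big\lceil\frac{\log_2k}{p-1}\Big\rceil,\qquad R_l=2^{-l}R,\qquad k_l=\lceil2^{-l}k\rceil\qquad(0\le l\le N').$$

Then $R_{N'}^{p-1}\le h$, $2^{N'}\le2k$ and $k_l\le3\cdot2^{-l}k$.

A constant $G\ge1$ and an exponent $q$ will be fixed in Step 4. The constants $C_1,C_2\ge1$ below depend on neither of them. By (12), $kR^{p-2}\to0$ uniformly. Thus, for $n\ge n_0$,

$$\tau/R_l\le2kR^{p-2}\le1/G. \tag{17}$$

Take $X$ from Lemma 8 with the exponent $q$. Put $g_{-1}=0$ and

$$g_l=\nabla P_{X,R_l}(X),\qquad\theta_l=\frac{g_l-g_{l-1}}{GR_l^{p-1}}.$$

Since $\|\nabla P(X)\|\le C\|X-\vartheta\|$, relations (4) and (17) give

$$\|\theta_l\|\le\frac{C_1}G\Big\{\frac{\|X-\vartheta\|}\tau+\Big(1+\frac{\|X-\vartheta\|}{G\tau}\Big)^p\Big\}.$$

Let $U=2C_1\|X-\vartheta\|/(G\tau)$ and $\bar U=\max(1,U)$. If $G\ge2^{p+1}C_1$, we conclude that

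$$\|\theta_l\|\le\bar U^p. \tag{18}$$

Draw independent uniform variables $t_{li}\in[-\pi,\pi]$ for $0\le l\le N'$ and $1\le i\le d$. Put $z_l=(\cos t_{li})_{i\le d}$ and

$$Y=X-B\sum_{l=0}^{N'}GR_l^{p-1}z_l,\qquad\bar\Omega=\prod_{l,i}Q_{k_l,t_{li}}(\theta_l^{(i)}).$$

The point $Y$ is observable, but the weight $\bar\Omega$ has to be estimated. For each pair $(l,i)$ form $\mu k_l$ unbiased estimates of $\theta_l^{(i)}$, each from its own $\lceil n/k\rceil$ replications. This needs at most $Cn$ observations. By (5), each estimate has standard deviation at most $C2^{pl}$, with $C$ independent of $G$.

In every factor of $\bar\Omega$, replace the $j$th power of $\theta_l^{(i)}$ by the product of the first $j$ of its estimates. Call the result $\Omega$. Let $S$ be the output of Lemma 9 at $(Y,B)$, and define

$$T=X+\Omega\,(S-X).$$

*Step 4. Moments of the weight.* Let $\mathcal G$ be the $\sigma$-field generated by $X$, $B$ and the $t_{li}$. Then $E(\Omega\mid\mathcal G)=\bar\Omega$, and (15) gives

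$$E(\Omega\mid X)=1. \tag{19}$$

We use conditional independence, the coefficient bound of Step 2, relation (18) and $\sum_l(l+1)k_l\le12k$. They yield

$$|\bar\Omega|\le E(\Omega^2\mid\mathcal G)^{1/2}\le\prod_{l,i}3^{\mu k_l+1}\big(\bar U^p+C2^{pl}\big)^{\mu k_l}\le(C_2\bar U)^{C_2k}. \tag{20}$$

Now fix $q=2(C_2+M)k$, which is at most $n$ for $n\ge n_0$. Lemma 8 gives $\|X-\vartheta\|_q\le C_3\tau$, where $C_3$ does not depend on $G$. Fix $G=\max(2^{p+1}C_1,\,2eC_1C_2C_3)$. Then

$$EU^q\le(eC_2)^{-q}. \tag{21}$$

Both $\|X-\vartheta\|$ and $\|Y-\vartheta\|$ are at most $C\tau\bar U=Ckh\bar U$. Hence

$$D(X,B)+D(Y,B)\le Ck\bar U(1+D_B).$$

As $B$ and $X$ are independent, (14), (20) and (21) imply

$$E\big\{(1+\Omega^2)\,(D(X,B)+D(Y,B))^{2M}\big\}\le e^{Ck}, \tag{22}$$

$$E\big\{|\bar\Omega|\,D(Y,B)^M\,\mathbb 1_{[U>1]}\big\}\le Ck^MC_2^{C_2k}\,EU^q\le Ck^Me^{-k}\le C. \tag{23}$$

Next fix $X$ and $B$ with $U\le1$. By (15), (16) and (18), $\bar\Omega$ is then a product probability density for the variables $t_{li}$, relative to their uniform distribution. We have

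$$Y-\vartheta=\{X-\vartheta-B\nabla P(X)\}-B\{g_{N'}-\nabla P(X)\}-B\sum_lGR_l^{p-1}(z_l-\theta_l).$$

The first term has norm at most $C(\tau r_0^{p-2}D_B+\tau^2)$. By (17) and $r_0\le R\le1$, this is at most $Ch(1+D_B)$. The second term has norm at most $CR_{N'}^{p-1}\le Ch$, by (4) and (17). Under the density $\bar\Omega$, by (16), the third term has $L^M$ norm at most

$$C\sum_lR_l^{p-1}/k_l\le Ch\sum_l2^{-(p-2)l}\le Ch.$$

Together with (14) and (23), these three bounds prove

$$E\big\{|\bar\Omega|\,D(Y,B)^M\big\}\le C. \tag{24}$$

*Step 5. Conclusion.* Write

$$T-\vartheta=(1-\Omega)(X-\vartheta)+\Omega\,(S-\vartheta).$$

The first term has mean zero by (19). Given $\mathcal G$, the variables $\Omega$ and $S$ are independent. Lemma 9 and (24) therefore give

$$\|ET-\vartheta\|\le Ch^{p-1}E\big\{|\bar\Omega|\,D(Y,B)^M\big\}\le Ch^{p-1}.$$

Since $\bar\kappa\le k$, Lemma 9 and (22) give

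$$E\|T-\vartheta\|^2\le e^{Ck}\{h^2+1/(nh^2)\}.$$

Finally $h\le\varepsilon\le n^{-1/4}$, so $h^2\le1/(nh^2)$. This proves (13). □

**PROOF OF COROLLARY 3.** Let $b$ be $\gamma$ times the asserted order, with $\gamma>0$ fixed. Then $b=o(\varepsilon_n)$ and $k(n,b)=O(\log n)$, so Theorems 1 and 2 apply for large $n$.

If $s\le-1/p$, then $n^{-1}b^{-2/(p-1)}=\gamma^{-2/(p-1)}n^s$, and $k(n,b)\le1$ for $\gamma\ge1$. If $s>-1/p$, then $n^{-1}b^{-2/(p-1)}=n^{-1/p+o(1)}$ and $k(n,b)=\gamma^{-2p/(p^2-1)}\log n$. In both cases Theorem 1 excludes bias $b$ for small $\gamma$, and Theorem 2 attains it for large $\gamma$. □

**PROOF OF THEOREM 4.** With $k=k(n,b)$ we have the identities

$$b=\beta_nk^{-(p^2-1)/(2p)},\qquad mn\,b^{2p/(p-1)}=u\,k^{-(p+1)}. \tag{25}$$

Hence the mean of $m$ copies of the procedure of Theorem 2 has mean squared error at most $b^2(1+Ck^{p+1}e^{Ck}/u)$. For $u\le1$ take $k=u^{1/(p+1)}$, that is, $b=(mn)^{-(p-1)/(2p)}$. For $u\ge1$ take $k=\max(1,c\log u)$ with a small $c$. This proves the upper bound.

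For the lower bound, let $\bar T=m^{-1}\sum_jT_j$ have worst-case root mean squared error $\rho$ on $\mathcal F_0$. Both asserted rates are at most $\varepsilon_n$. So we may assume that $\rho\le c\varepsilon_n$, with $c$ from Theorem 1.

Draw $J$ uniformly from $\{1,\dots,m\}$, carry out only the $J$th run, and return

$$T=T_J-E_0T_J+E_0\bar T.$$

This is a procedure with $n$ observations, and $E_fT=E_f\bar T$ for every $f\in\mathcal F_0$. By independence of the runs,

$$E_0\|T\|^2=m\,E_0\|\bar T-E_0\bar T\|^2+\|E_0\bar T\|^2\le m\rho^2.$$

Apply Theorem 1 with $b=\max(\rho,n^{-(p-1)})$. In view of (25), it gives $u\ge ck^{p+1}e^{ck}$. If $\log m\le c'n$ with $c'$ small and $n\ge n_0$, this excludes $k=n$, and so $b=\rho$. It also shows that $k\le Cu^{1/(p+1)}$, and that $k\le C(1+\log u)$ if $u\ge1$. The first identity in (25) completes the proof. □

**PROOF OF THEOREM 5.** Put $h=(mn)^{-1/(2p)}$ if $u\le1$, and $h=\varepsilon u^{-1/(2p+d)}$ if $u>1$. The asserted rate is $h^{p-1}$. If $u>1$, then $h<\varepsilon$ and

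$$mn\,(h/\varepsilon)^d=h^{-2p}. \tag{26}$$

*Step 1. Lower bound.* For $\theta\in[-a\varepsilon,a\varepsilon]^d$ let

$$f_\theta(x)=f_0(x)-\sum_{i=1}^d\theta^{(i)}r_0\,\phi(x^{(i)}/r_0).$$

By $(*)$ this function lies in $\mathcal F_0$, and its minimizer is $\theta$. Let $N_\theta$ be the number of design points of all runs that lie in the open ball of radius $h$ around $\theta$. We claim that

$$E_\theta N_\theta\le Ch^{-2p}\qquad\text{for some }\theta. \tag{27}$$

For $u\le1$ this is obvious, so let $u>1$.

Consider a single run, and let $\Lambda^*$ be the supremum of its likelihood ratio $\Lambda_\theta$ over the cube. By Cauchy's formula, $\Lambda^*$ is at most $2^d$ times the mean of $|\Lambda_z|$ over the torus $|z_1|=\dots=|z_d|=2a\varepsilon$. Since $\varepsilon r_0=n^{-1/2}$, Lemma 7 gives $E_0\Lambda^*\le C$.

The cube contains at least $c(\varepsilon/h)^d$ points of $2h\mathbb Z^d$, and the balls around them are disjoint. The run therefore contributes at most $nE_0\Lambda^*\le Cn$ to the sum of $E_\theta N_\theta$ over these points. Summing over the runs and using (26), we obtain (27).

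Let $\chi$ be smooth, supported in the open unit ball, and equal to $x^{(1)}$ for $\|x\|\le1/2$. With $\theta$ from (27), put

$$\tilde f(x)=f_\theta(x)-ah^p\chi((x-\theta)/h).$$

Then $\tilde f\in\mathcal F_0$, and its minimizer is $\theta+(ah^{p-1},0,\dots,0)$. The Kullback–Leibler divergence of the law of all data under $f_\theta$ from that under $\tilde f$ is at most $Ch^{2p}E_\theta N_\theta\le C$. Every test between two laws with divergence at most $C$ has maximal error probability at least $e^{-C}/4$ ([24], Theorem 2.2). Hence every estimator has root mean squared error at least $ch^{p-1}$ at one of the two functions.

*Step 2. Upper bound.* For $u\le1$ use Theorem 4. Let $u>1$. We may use $Cn$ observations per run, since changing $n$ by a constant factor changes the asserted rate only by a constant factor.

Put $C_0=((Ld+4)/\lambda)^{1/2}$. Let $\mathcal N$ be the set of points of $h\mathbb Z^d$ within distance $(C_0+\ell)h$ of $\vartheta$. Its cardinality is bounded.

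Each run first computes $X$ from Lemma 8 with $q=2$. Then $\|X-\vartheta\|\le C_1\varepsilon$ with probability at least $1/2$, for a suitable $C_1$. The run next selects a point uniformly among the points of $h\mathbb Z^d$ within distance $(C_0+\ell+C_1)\varepsilon$ of $X$, and takes $n$ observations there. It selects any given point of $\mathcal N$ with probability at least $2c_1(h/\varepsilon)^d$, for a suitable $c_1>0$.

Call a lattice point *served* if at least $c_1m(h/\varepsilon)^d$ runs select it. At a served point $y$, let $\hat f(y)$ be the mean of these observations. Given the selections, its error is normal with standard deviation at most $Ch^p$, by (26).

Let $\mathcal E$ be the event that all points of $\mathcal N$ are served and that $|\hat f-f|\le h^2$ at all served points. By (26) and $h\le\varepsilon$,

$$m(h/\varepsilon)^d=h^{-2p}/n\ge h^{-2p(p-2)/(p-1)}.$$

Moreover, at most $Ch^{-d}$ lattice points can be selected at all. Since $p>2$, the binomial and normal tail bounds show that $\mathcal E$ fails with probability at most $Ch^{2p}$.

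Let $\hat y$ minimize $\hat f$ over the served points. Let $\hat P$ be the polynomial of degree at most $\ell$ that interpolates $\hat f$ at the nodes $\hat y+h\alpha$, $|\alpha|\le\ell$. Let $T$ be a measurably chosen minimizer of $\hat P$ on the closed ball of radius $C_0h$ around $\hat y$. If no point is served, or if one of the nodes is not served, put $T=0$. In all cases $T$ is bounded by a constant, so it suffices to bound the error on $\mathcal E$.

On $\mathcal E$, compare $\hat y$ with a lattice point nearest to $\vartheta$. By (3), this gives $\|\hat y-\vartheta\|\le C_0h$. Thus the ball contains $\vartheta$, and all nodes belong to $\mathcal N$. Let $\zeta$ be the largest value of $|\hat f-f|$ at the served points of $\mathcal N$, so that $\|\zeta\|_2\le Ch^p$. On the ball we have $\|\nabla(\hat P-P)\|\le C(h^p+\zeta)/h$. For $n\ge n_0$, relation (3) and $\hat P(T)\le\hat P(\vartheta)$ yield

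$$\tfrac\lambda4\|T-\vartheta\|^2\le P(T)-P(\vartheta)\le(P-\hat P)(T)-(P-\hat P)(\vartheta)\le C\,\|T-\vartheta\|\,\frac{h^p+\zeta}h .$$

Hence $\|T-\vartheta\|_2\le Ch^{p-1}$. □
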